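# Q-CASE: Minimax-Optimal, Dimension-Free Regret for Sparse Quantum Linear Bandits on the Hypercube with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax expected regret of sparse linear bandits with quantum reward oracles, for the action set $[-1,1]^d$ and rewards in $[-1,1]$. Each oracle query is charged the gap of a classically chosen action, and the learner may keep quantum memory. For $s$-sparse parameters with $2\le s\le d$ and a budget of $Q$ queries, the minimax regret is

$$\Theta\big(\min\{Q,\ s^{3/2}+s\log Q\}\big),$$

with absolute constants and no dependence on $d$. The best previous bounds for this action set were $\widetilde{\mathcal O}(s^2)$ and $\Omega(s)$.

The upper bound is attained by **Q-CASE**, which combines (i) unbiased quantum mean estimation, (ii) smoothed exploration with a separate variance for each coordinate, and (iii) reversible sign counters in place of a confidence set. It knows neither $s$ nor $Q$ and needs no restricted eigenvalue condition. We also prove matching bounds for every decay profile of the coefficients whose two largest entries are equal. Finally, on every compact action set in the cube and for fixed $s\ge2$, polylogarithmic worst-case regret forces a worst-case root-mean-square estimation error of $\widetilde\Omega(Q^{-1/2})$.

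## 1 Introduction

In a stochastic linear bandit, playing $x\in\mathbb R^d$ yields a random reward with mean $x^\top\theta^\star$. When $\theta^\star$ has only $s$ nonzero entries, the benefit of sparsity depends on the action set. On the hypercube, classical regret $\widetilde{\mathcal O}(s\sqrt Q)$ over $Q$ rounds is achievable without knowing $s$ [Lattimore et al., 2015]. Quantum access to rewards makes the dependence on $Q$ polylogarithmic [Wan et al., 2023]. For general action sets, however, regret $\Omega(d^{3/2}\log(1+Q/d^{3/2}))$ remains unavoidable [Liu et al., 2026b].

Hu [2026] combines sparsity and quantum access in Q-SOFUL, which uses a weighted Lasso, an $\ell_1$ confidence ball and randomly perturbed actions. Its stated high-probability regret is $\widetilde{\mathcal O}(s\kappa^{-2}\sqrt{\log d}\,\log Q)$, conditional on a restricted eigenvalue (RE) constant $\kappa$ for the played actions. The hypercube is the natural setting for that method. Its feasibility step, with equal shrinkage and truncation parameters, requires $(1-\gamma)\mathcal A+[-\gamma,\gamma]^d\subseteq\mathcal A$. By iteration, the only nonempty closed $\mathcal A\subseteq[-1,1]^d$ with this property is the whole cube.

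The closest later work is Hu et al. [2026a], who use pooled tests in place of the Lasso. On the cube they obtain regret $\mathcal O(s^2\log(2d)\log^2(2dQ)\log(2+Q))$ at unit variance and $\|\theta^\star\|_1\le1$. Their algorithm allows unbounded rewards and uses only ternary actions. They prove an $\Omega(s)$ lower bound for learners without quantum memory between stages, and leave a factor-$s$ gap.

We close this gap for bounded rewards, including all logarithmic factors:

- **Q-CASE** (Quantum Coordinate-Adaptive Smoothed Exploration) has expected regret $\mathcal O(s^{3/2}+s\log Q)$ on $[-1,1]^d$. Both $\kappa$ and $\sqrt{\log d}$ disappear. The guarantee extends to parameters that are not sparse (Theorem 1).
- For $s\ge2$ and $Q\ge s^{3/2}$, both terms are necessary, even with quantum memory (Theorem 2). The growth rate $s\log Q$ targeted by Q-SOFUL is therefore optimal on the cube, but no expected-regret bound of the form $s\operatorname{polylog}(d,Q)$ holds at all horizons.
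- For fixed $s\ge2$, no compact action set in the cube admits both polylogarithmic expected regret and root-mean-square estimation error $\widetilde{\mathcal O}(1/Q)$, uniformly over $s$-sparse parameters (Theorem 3). This is why Q-CASE gives up the confidence ball.

## 2 Preliminaries and problem setup

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Query-budget stochastic linear bandits

Except in Theorem 3, the action set is $\mathcal A=[-1,1]^d$. Rewards lie in $[-1,1]$ and have mean $x^\top\theta^\star$, where $\|\theta^\star\|_1\le1$.

**Interaction model.** As in Wan et al. [2023], each action has a unitary $O_x$ on a fixed finite-dimensional register. Measuring the reward subregister of $O_x|0\rangle$ samples the reward. A *query* applies $O_x$, $O_x^\dagger$ or a controlled version of either, for a classically chosen $x$.

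A *learner* has a finite-dimensional quantum workspace. Between queries it may apply arbitrary instance-independent operations and measurements with finitely many outcomes. All its choices may depend on earlier outcomes, and it may keep its workspace coherent when it changes action.

### 2.2 Quantum mean estimation

The score analysis of Hu [2026] treats estimation errors as martingale differences. An accuracy guarantee alone does not give this property, so we use an estimator that does.

**Lemma 1** (Unbiased mean estimation). *For every action $x$ and $\varepsilon\in(0,1]$, a procedure using exactly $2\lceil4/\varepsilon\rceil-1\in[7/\varepsilon,\,9/\varepsilon]$ queries returns $\hat y$ with*
$$\mathbb E\hat y=x^\top\theta^\star,\qquad \operatorname{Var}(\hat y)\le\varepsilon^2 .$$

The construction combines the sine state of Bužek et al. [1999] with the cosine debiasing idea of van Apeldoorn et al. [2023]. Appendix A gives a short proof.

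### 2.3 Query regret

Let $x_q$ be the action used in query $q$. The regret is
$$R(Q):=\sum_{q=1}^Q\Big(\max_{x\in\mathcal A}x^\top\theta^\star-x_q^\top\theta^\star\Big).$$
On the cube it splits into nonnegative contributions from the coordinates:
$$R(Q)=\sum_{j=1}^d R_j,\qquad R_j:=\sum_{q=1}^Q\big(|\theta_j^\star|-x_{q,j}\theta_j^\star\big).\tag{1}$$

A *profile* is a sequence $a_1\ge\dots\ge a_d\ge0$ with $\sum_ja_j\le1$. Our bounds are stated in terms of
$$\Psi_Q(a):=\sum_{j=1}^d\min\{Qa_j,\sqrt j\},\qquad \Phi_Q(a):=\Psi_Q(a)+\sum_{j=1}^d\log(1+Qa_j).\tag{2}$$

## 3 The Q-CASE algorithm

### 3.1 Coordinate-wise smoothed exploration with feasibility

Each coordinate has an integer counter $z_j$, initially zero. Its sign is the current guess for the sign of $\theta^\star_j$. Its magnitude sets the perturbation variance
$$f_j:=16^{-|z_j|}.$$

The procedure $\mathtt{Probe}(m,\varepsilon)$, for $m\ge1$, sets $\rho_j:=\max\{f_j,1/m\}$. Independently for each $j$, it draws $\xi_j=\pm\sqrt{f_j/\rho_j}$ with probability $\rho_j/2$ for each sign, and $\xi_j=0$ otherwise. It then forms two actions
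$$x_j^\pm:=\operatorname{sgn}(z_j)(1-|\xi_j|)\pm\xi_j,\tag{3}$$
where $\operatorname{sgn}0=0$. Both lie in $[-1,1]^d$ because $|\xi_j|\le1$.

The probe applies Lemma 1 with accuracy $\varepsilon$ to each action. It returns $\xi$ and $Y:=(\hat y^+-\hat y^-)/2$, so that
$$\mathbb E[Y\mid\xi]=\xi^\top\theta^\star,\qquad\operatorname{Var}(Y\mid\xi)\le\varepsilon^2 .\tag{4}$$
The perturbations satisfy
$$\mathbb E\xi_j^2=f_j,\qquad \mathbb E\xi_j^4\le mf_j^2,\qquad\mathbb E|\xi_j|\le f_j+\sqrt{f_j/m}.\tag{5}$$

Equation (3) is a coordinate-wise version of the shrink-and-perturb step of Hu [2026]. Paired random perturbations go back to Spall [1992] and are also used by Hu et al. [2026a].

### 3.2 Calibration

Epoch $k$ has time scale $t=2^k$. It first chooses $m$ so that the accuracy $m/t$ is comparable to the standard deviation of $\xi^\top\theta^\star$, subject to $m\ge1$. It tries increasingly accurate probes until one detects a signal. The resulting $m$ takes the place of the unknown sparsity.

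### 3.3 Sign counters

Let $B:=2^{19}$. From $Bm$ independent outputs $(\xi^{(i)},Y^{(i)})$ of $\mathtt{Probe}(m,m/t)$, we compute
$$\hat\theta_j:=\frac1{Bmf_j}\sum_{i=1}^{Bm}\xi_j^{(i)}Y^{(i)},\qquad\tau_j:=\frac1t\sqrt{\frac m{f_j}}.\tag{6}$$
If $|\hat\theta_j|>\tau_j$, the counter moves one step in the direction of $\hat\theta_j$. Otherwise it moves one step toward zero.

Correlating rewards with random signs follows Lattimore et al. [2015], whose algorithm eventually commits to each sign. Our counters can undo mistakes, as in the backtracking search of Feige et al. [1994]. Each test therefore needs only constant confidence, and no union bound over coordinates or epochs is required.

### 3.4 Epoch schedule and the additive regret bound

For intuition, suppose that $s$ coefficients have magnitude $\alpha$ and the rest vanish. Once $t\alpha\gtrsim\sqrt s$, the counters settle where $t^2\alpha^2f_j\approx m\approx s$. By (5), perturbing one nonzero coordinate for an epoch costs about
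$$t\alpha f_j+t\alpha\sqrt{f_j/m}\ \approx\ \frac{s}{t\alpha}+1 .$$
Over all epochs, the first term sums to $\mathcal O(\sqrt s)$ and the second to $\mathcal O(\log Q)$. Perturbing the coordinate in every probe with the same variance would cost about $\sqrt s$ in every epoch. Sparse perturbations thus replace $s^{3/2}\log Q$ by $s^{3/2}+s\log Q$.

### 3.5 Algorithm 1

**Algorithm 1** Q-CASE

Initialize $z\leftarrow0\in\mathbb Z^d$. For $k=0,1,2,\dots$, set $t\leftarrow2^k$ and perform the following steps, stopping when the budget runs out.

1. **Calibrate.** For $m'=t,t/2,\dots,1$, run $\mathtt{Probe}(1,\sqrt{m'}/t)$ independently 64 times. Leave the loop if any output has $|Y|\ge m'/t$. Let $m$ be the last value of $m'$ tried.
2. **Estimate.** Run $\mathtt{Probe}(m,m/t)$ independently $Bm$ times and compute (6).
3. **Update.** For each $j$, set $z_j\leftarrow z_j+\operatorname{sgn}(\hat\theta_j)$ if $|\hat\theta_j|>\tau_j$, and $z_j\leftarrow z_j-\operatorname{sgn}(z_j)$ otherwise.

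Each probe needs $\mathcal O(d)$ classical arithmetic operations outside mean estimation.

## 4 Performance analysis

Write $a_j=|\theta_j^\star|$. The rules of the algorithm are symmetric under permutations and reflections of coordinates. For the upper bound we may therefore assume $\theta^\star=a$ and $a_1\ge\dots\ge a_d$.

### 4.1 Calibration and counter drift

Let $\mathcal F_k$ be the history before epoch $k$. Using the counters at that time and $t=2^k$, define
$$u_{k,j}:=t^2a_j^2f_j,\qquad w_{k,j}:=t^2a_j^2\,16^{-z_j},\qquad U_k:=\sum_ju_{k,j},\qquad M_k:=\max\{1,\sqrt{U_k}\}.$$
The quantity $u_{k,j}$ measures the noise that coordinate $j$ creates for the others. The potential $w_{k,j}\ge u_{k,j}$ also penalizes a wrong sign. Note that $U_k\le t^2$.

**Lemma 2** (Calibration). *The value $m$ selected in epoch $k$ satisfies*
$$\mathbb P(M_k/12\le m\le BM_k\mid\mathcal F_k)\ge1-2^{-10},\qquad\mathbb E[m^{-1/2}\mid\mathcal F_k]\le4M_k^{-1/2}.$$

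**Lemma 3** (Counter drift). *For all $j$ and $k$,*
$$\mathbb E[w_{k+1,j}\mid\mathcal F_k]\le\tfrac12w_{k,j}+C\min\{4^ka_j^2,M_k\}.$$

Both lemmas are proved in Appendix A.

### 4.2 Main regret bound

**Theorem 1** (Query regret of Q-CASE). *Let $\mathcal A=[-1,1]^d$, let rewards lie in $[-1,1]$, and let $a$ be the decreasing rearrangement of $(|\theta_j^\star|)_j$. For every $Q\ge1$ and every implementation of the reward oracles,*
$$\mathbb E R(Q)\le C\,\Phi_Q(a).$$

*Proof sketch.* The full proof is in Appendix B.

**Step 1 (Stability).** Lemma 3 bounds each $\mathbb Ew_{k,j}$ in terms of the expected noise level. Since $M_k^2\le1+\sum_jw_{k,j}$, this in turn bounds the noise level.

**Step 2 (Epoch cost).** By (5) and Lemma 2, coordinate $j$ costs at most a constant times $\min\{ta_j,w_{k,j}/(ta_j)\}+\sqrt{u_{k,j}/M_k}$ in epoch $k$.

**Step 3 (Summation).** In expectation, the first terms sum to $\mathcal O(\Psi_Q(a))$ and the second to $\mathcal O(\sum_j\log(1+Qa_j))$. □

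## 5 Lower bounds

All lower bounds use the one-qubit oracles
$$O_x=e^{-i\phi(x^\top\theta^\star)\sigma_y},\qquad\phi(\mu):=\frac\pi4+\frac12\arcsin\mu,\tag{7}$$
where $\sigma_y$ is the Pauli matrix and $|0\rangle,|1\rangle$ encode rewards $-1,+1$. The mean reward is $-\cos2\phi(x^\top\theta^\star)=x^\top\theta^\star$.

### 5.1 Estimation under adaptive queries

Let $\nu_b$ be the distribution on $[-b,b]$ with density $b^{-1}\cos^2(\pi y/2b)$.

**Lemma 4** (Estimation bound). *Let $\theta^\star=\theta_0+\Gamma\eta$, where $\theta_0\in\mathbb R^d$ and $\Gamma\in\mathbb R^{d\times n}$ are fixed and $\eta\sim\nu_b^{\otimes n}$. Assume $\|\theta^\star\|_1\le1/2$ for all $\eta\in[-b,b]^n$. Under (7), every learner with actions in $[-1,1]^d$ and output $\hat\eta$ satisfies*
$$\mathbb E\|\hat\eta-\eta\|_2^2\ \ge\ \frac{n^3}{\big(\pi n/b+2\,\mathbb E\sum_{q\le Q}\|\Gamma^\top x_q\|_2\big)^2}.$$

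This is a form of the posterior Fisher information and Cramér–Rao bounds of Liu et al. [2026b]. Their key observation is that each query contributes a term of rank one. Our application needs the explicit constant, so Appendix C includes a proof.

### 5.2 Matching regret bound

**Theorem 2** (Lower bound for profiles). *Let $d\ge2$, $Q\ge1$, and let $a$ be a profile with $a_1=a_2$. For every learner on $[-1,1]^d$, even one that knows $a$ and $Q$, some $\theta^\star$ with $|\theta_j^\star|\le a_j$ for all $j$ satisfies, under (7),*
$$\mathbb ER(Q)\ge c\,\Phi_Q(a).$$

The proof is in Appendix D. The term $\Psi_Q$ comes from applying Lemma 4 to dyadic blocks of coordinates. For the logarithmic term, we test one instance against an interval of alternatives, as Liu et al. [2026a] and Hu et al. [2026b] do for multi-armed bandits. Their arguments bound a polynomial degree by the number of queries to a suboptimal arm. On the cube, every query may be slightly suboptimal, so we instead bound the growth of a holomorphic function by the regret itself.

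**Corollary 1** (Minimax rates). *On $[-1,1]^d$ with rewards in $[-1,1]$, the minimax expected regret is:*

1. *$\Theta(\min\{Q,\ s^{3/2}+s\log Q\})$ over $s$-sparse parameters with $\|\theta^\star\|_1\le1$, for all $2\le s\le d$ and $Q\ge1$;*
2. *$\Theta_p(Q^{3p/(2+p)})$ over parameters with $\sum_j|\theta_j^\star|^p\le1$, for fixed $p\in(0,1)$ and $d>Q^{2p/(2+p)}$.*

*Q-CASE attains all these rates simultaneously.*

*Proof.* For every integer $n\ge0$,
$$\Phi_Q(a)\le n^{3/2}+n\log(1+Q)+2Q\sum_{j>n}a_j .\tag{8}$$
A profile with $n\ge2$ entries equal to $\alpha$ and the rest zero has $\Psi_Q\ge\frac13\min\{Qn\alpha,n^{3/2}\}$.

For part 1, the upper bound is (8) with $n=0$ and $n=s$. For the lower bound take $n=s$ and $\alpha=1/s$. If $Q\ge s^{3/2}$, the logarithmic term is $s\log(1+Q/s)\ge\frac13s\log Q$.

For part 2, take $n=\lfloor Q^{2p/(2+p)}\rfloor+1$. The upper bound follows from (8) and $a_j\le j^{-1/p}$. The lower bound follows with $\alpha=n^{-1/p}$. □

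### 5.3 The cost of a confidence ball

**Theorem 3** (Regret versus estimation). *Let $\mathcal A\subseteq[-1,1]^d$ be nonempty and compact, and let $2\le s\le d$. Suppose that, under (7), a learner has $\mathbb ER(Q)\le\bar R$ for every $s$-sparse $\theta^\star$ with $\|\theta^\star\|_1\le1$. Then any estimate $\hat\theta$ that it outputs after $Q$ queries satisfies, for some such $\theta^\star$,*
$$\mathbb E\|\hat\theta-\theta^\star\|_2^2\ \ge\ c\min\Big\{\frac1s,\ \frac{s^2}{Q(\bar R+s^{3/2})}\Big\}.$$

The proof, in Appendix E, carries the spherical-cap geometry of Liu et al. [2026b] to an arbitrary action set by working at its farthest point.

When $\kappa$ is bounded below, the analysis of Q-SOFUL asserts both polylogarithmic regret and an $\ell_1$ radius of order $\widetilde{\mathcal O}(1/Q)$. Theorem 3 rules out this pair of guarantees, in expectation and uniformly over sparse parameters. At fixed $s\ge2$, polylogarithmic regret limits worst-case estimation to the classical rate $Q^{-1/2}$, up to logarithms.

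**Remark 1** (Scope). *Our regret bounds concern expectations and classically selected actions. The upper bound uses bounded rewards and fractional points of the cube. We have not optimized the constants.*

## A Mean estimation, calibration and drift

**Proof of Lemma 1.** Let $\mu=x^\top\theta^\star$. Let $V$ apply $O_x$ and then rotate a flag qubit so that, given reward $r$, the flag is 1 with probability $(1+r)/2$. Write the overall probability of this flag as $\sin^2\vartheta=(1+\mu)/2$, so that $\mu=-\cos2\vartheta$.

The Grover iterate $G$ of $V$ uses two queries, and $V|0\rangle$ lies in the sum of its eigenspaces with eigenvalues $e^{\pm2i\vartheta}$ [Brassard et al., 2002].

Set $N=\lceil4/\varepsilon\rceil$ and $c_l=\sqrt{2/N}\sin(\pi l/N)$. Prepare $\sum_{l=0}^{N-1}c_l|l\rangle\otimes V|0\rangle$ and apply $G^l$ controlled on $l$. This takes $2N-1$ queries. Measure the first register in the eigenbasis of the cyclic shift $|l\rangle\mapsto|l-1\bmod N\rangle$, obtaining an eigenvalue $Z$ with $|Z|=1$. Return
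$$\hat y=-\operatorname{Re}Z/\cos(\pi/N).$$

The law of $Z$ is a mixture over the eigenvalues $e^{i\varphi}$, with $\varphi=\pm2\vartheta$. Since $c_0=c_N=0$, each component satisfies
$$\mathbb EZ=e^{i\varphi}\sum_{l=0}^{N-1}c_lc_{l+1}=e^{i\varphi}\cos(\pi/N).$$
In each component, therefore, $\mathbb E\hat y=\mu$ and
$$\mathbb E(\hat y-\mu)^2\le\mathbb E\Big|\frac{Z}{\cos(\pi/N)}-e^{i\varphi}\Big|^2=\tan^2\frac\pi N\le\frac{16}{N^2}\le\varepsilon^2.\qquad\square$$

In the next two proofs we condition on $\mathcal F_k$ and omit the subscript $k$.

**Proof of Lemma 2.** A calibration probe at level $m'$ has $\mathbb EY^2\le(U+m')/t^2$. By Markov's inequality, it triggers a stop with probability at most $U/m'^2+1/m'$. Summing over powers of two above $BM$ gives
$$\mathbb P(m>BM)\le64\Big(\frac4{3B^2}+\frac2B\Big)\le2^{-11}.$$
If $\sqrt U<6$, the remaining claims follow from $m\ge1$ and $M<6$. Assume from now on that $\sqrt U\ge6$.

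Consider a level $m'\le\sqrt U/6$. In a calibration probe, $X=\xi^\top\theta^\star$ is a Rademacher sum with $\mathbb EX^2=U/t^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/16$,
$$|X|\ge\sqrt U/(2t)\ge3m'/t .$$
Given $\xi$, Chebyshev's inequality gives $|Y-X|\le2m'/t$ with probability at least $3/4$. Each probe thus triggers a stop with probability at least $9/64$. All 64 probes fail to do so with probability at most $e^{-9}<2^{-12}$.

Let $m_0$ be the largest power of two not exceeding $\sqrt U/6$. Then $M/12<m_0\le t$. Reaching level $2^{-i}m_0$ requires $i$ such failures, so $\mathbb P(m\le2^{-i}m_0)\le2^{-12i}$. Hence $\mathbb P(m<M/12)\le2^{-12}$ and
$$\mathbb Em^{-1/2}\le m_0^{-1/2}\sum_{i\ge0}2^{i/2-12i}\le4M^{-1/2}.\qquad\square$$

**Proof of Lemma 3.** Condition also on the calibration. By (4), (5) and independence of the coordinates of $\xi$, an estimation probe satisfies
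$$\mathbb E[\xi_jY]=f_ja_j,\qquad\operatorname{Var}(\xi_jY)\le mf_j^2a_j^2+f_j\,\frac{U+m^2}{t^2}.$$
Thus $\mathbb E\hat\theta_j=a_j$. If $m\ge M/12$, then
$$\operatorname{Var}(\hat\theta_j)\le\frac{a_j^2+(1+U/m^2)\tau_j^2}{B}\le\frac{145}B(a_j+\tau_j)^2 .$$
In that case, Chebyshev's inequality bounds the probability of a deviation larger than $(a_j+\tau_j)/2$ by $580/B<2^{-9}$. Together with Lemma 2, this shows that the event
$$\mathcal G_j:=\{m\le BM\ \text{ and }\ \hat\theta_j\ge(a_j-\tau_j)/2\}$$
has probability at least $1-2^{-8}$ given $\mathcal F_k$.

Let $w_j'$ be the next value of the potential. Since $t$ doubles, $w_j'=w_j/4$ if the counter increases, and $w_j'\le64w_j$ always. There are three cases.

- **Wrong sign:** $z_j<0$. On $\mathcal G_j$ we have $\hat\theta_j>-\tau_j$, so either branch of the update increases $z_j$.
- **Large signal:** $z_j\ge0$ and $u_j>9BM$. On $\mathcal G_j$ we have $a_j^2/\tau_j^2=u_j/m>9$. Hence $\hat\theta_j>\tau_j$ and $z_j$ increases.
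- **Small signal:** $z_j\ge0$ and $u_j\le9BM$. Then $w_j=u_j$, so $w_j'\le576B\min\{t^2a_j^2,M\}$.

In the first two cases, $\mathbb Ew_j'\le w_j/4+2^{-8}\cdot64w_j=w_j/2$. □

## B Proof of cumulative regret

We prove Theorem 1. Let $K=\lfloor\log_2Q\rfloor$. Epoch $K$, run to completion, uses more than $Q$ queries. Gaps are nonnegative, so it suffices to bound the regret of the complete epochs $0,\dots,K$. Coordinates with $a_j=0$ contribute nothing and are omitted.

**Step 1: Stability.** Set $\bar M_k:=\max_{i\le k}\mathbb EM_i\ge1$. We have $w_{0,j}=a_j^2\le1$, and $\min\{4^ka_j^2,\bar M_k\}$ is nondecreasing in $k$. Lemma 3, Jensen's inequality and induction give an absolute constant $C_1\ge1$ with
$$\mathbb Ew_{k,j}\le C_1\min\{4^ka_j^2,\bar M_k\}.\tag{9}$$
Since $(\mathbb EM_i)^2\le1+\sum_j\mathbb Ew_{i,j}$ for every $i$, it follows that
$$\bar M_k^2\le1+C_1\sum_j\min\{4^ka_j^2,\bar M_k\}.\tag{10}$$
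Put $\chi_k:=\sum_j\min\{1,2^ka_j\}$. The sum in (10) is at most $\bar M_k\chi_k$, so
$$\bar M_k\le1+C_1\chi_k.\tag{11}$$

**Step 2: The cost of one epoch.** Let $g_j:=\min\{1,16^{-z_j}\}$. By (3), the average of the gaps of $x^+$ and $x^-$ is
$$\sum_ja_j\big(1-\operatorname{sgn}(z_j)(1-|\xi_j|)\big).$$
The bracket equals $|\xi_j|$ when $z_j\ge0$, since $z_j=0$ forces $|\xi_j|=1$. It is at most 2 when $z_j<0$. The two actions receive equally many queries. By (5), the expected regret of $\mathtt{Probe}(m,\varepsilon)$ is therefore at most
$$\frac{18}\varepsilon\sum_ja_j\big(2g_j+\sqrt{f_j/m}\big).\tag{12}$$

Given $m$, the estimation step thus costs at most $C\sum_j(ta_jg_j+\sqrt{u_{k,j}/m})$ in expectation.

Whether calibration level $m'$ is run is decided before its probes are drawn. If it is run, (12) bounds its expected cost by $Cm'^{-1/2}\sum_j(ta_jg_j+\sqrt{u_{k,j}})$. The levels that are run satisfy $\sum m'^{-1/2}\le4m^{-1/2}$. Lemma 2 now gives
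$$\mathbb E[\mathrm{Regret}_k\mid\mathcal F_k]\le C\sum_j\min\Big\{ta_j,\frac{w_{k,j}}{ta_j}\Big\}+C\sum_j\sqrt{\frac{u_{k,j}}{M_k}},\tag{13}$$
where we used $ta_jg_j=\min\{ta_j,w_{k,j}/(ta_j)\}$.

**Step 3: Summing the first term.** By (9) and two geometric series,
$$\sum_{k\le K}\mathbb E\min\Big\{2^ka_j,\frac{w_{k,j}}{2^ka_j}\Big\}\le C_1\sum_{k\le K}\min\Big\{2^ka_j,\frac{\bar M_K}{2^ka_j}\Big\}\le4C_1\min\{Qa_j,\bar M_K^{1/2}\}.$$
We must therefore bound $S:=\sum_j\min\{Qa_j,\bar M_K^{1/2}\}$. If $\bar M_K\le2$, then $S\le\sqrt2\,\Psi_Q(a)$.

Otherwise, (10) gives $\bar M_K^2\le1+C_1\bar M_K^{1/2}S$, and hence $\bar M_K^{3/2}\le2C_1S$. Split the sum defining $S$ at $j=\bar M_K/(4C_1)$. Larger indices satisfy $\bar M_K^{1/2}\le2\sqrt{C_1j}$, so
$$S\le\frac{\bar M_K^{3/2}}{4C_1}+2\sqrt{C_1}\,\Psi_Q(a)\le\frac S2+2\sqrt{C_1}\,\Psi_Q(a).$$
In both cases $S\le C\Psi_Q(a)$.

**Step 4: Summing the second term.** Let $J=\{j:2^ka_j\ge1\}$, so that $|J|\le\chi_k$. Each $j\notin J$ has $\sqrt{u_{k,j}/M_k}\le2^ka_j$, and these terms sum to at most $\chi_k$.

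If $J$ is nonempty, then $\chi_k\ge1$. Cauchy–Schwarz, $U_k\le M_k^2$ and (11) give
$$\mathbb E\sum_{j\in J}\sqrt{u_{k,j}/M_k}\le\mathbb E\sqrt{|J|M_k}\le\sqrt{\chi_k(1+C_1\chi_k)}\le C\chi_k .$$
Finally, $\sum_{k\le K}\min\{1,2^ka_j\}$ is at most $2Qa_j$ if $Qa_j\le1$, and at most $3+\log_2(Qa_j)$ otherwise. Hence
$$\sum_{k\le K}\chi_k\le C\sum_j\log(1+Qa_j).$$
Substituting Steps 3 and 4 into (13) proves the theorem. □

## C Proof of the estimation bound

**Transcript vectors.** Under (7), every allowed query has the form $e^{-i\phi(x^\top\theta)H}$. Here $H$ is Hermitian, independent of $\theta$, and $\|H\|\le1$. The function $\phi$ is holomorphic near the complex disc $|\mu|\le1/2$, and $|\phi'|\le1$ on that disc.

Decompose every other operation into Kraus operators, and append the Kraus index to the transcript. The learner may ignore this extra information. Each transcript $h$ then has an unnormalized vector $\psi_h(\theta)$ with $\mathbb P_\theta(h)=\|\psi_h(\theta)\|^2$. These vectors evolve by two kinds of steps:

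- a query, whose action and operator $H$ are determined by $h$;
- a branching $\psi_{ho}=A_o\psi_h$, where the $A_o$ do not depend on $\theta$ and $\sum_oA_o^\dagger A_o=I$.

All actions and outputs are functions of the final transcript.

**Proof of Lemma 4.** Let $g$ be the square root of the density of $\eta$, and put
$$F_h(\eta):=g(\eta)\,\psi_h(\theta_0+\Gamma\eta).$$
We regard the workspace-valued $L^2$ functions on $[-b,b]^n$ as a real Hilbert space $\mathcal H$. Then $P_h:=\|F_h\|^2$ is the marginal probability of $h$.

Let $D_h:\mathbb R^n\to\mathcal H$ map $e_l$ to $\partial_lF_h$. With $\|\cdot\|_*$ denoting the sum of singular values, define
$$\mathcal N:=\sum_h\|F_h\|\,\|D_h\|_* .$$
Initially, the derivatives $\partial_lg$ are orthogonal with norm $\pi/(2b)$, so $\mathcal N=\pi n/(2b)$.

**Step 1: Queries.** A query multiplies $F_h$ by a unitary $W(\eta)$, and
$$\partial_l(WF_h)=W\big(\partial_lF_h-i(\Gamma^\top x)_l\,\phi'\,HF_h\big).$$
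Up to an isometry of $\mathcal H$, this adds to $D_h$ an operator of rank at most one and norm at most $\|\Gamma^\top x\|_2\|F_h\|$. The term of $h$ in $\mathcal N$ thus grows by at most $P_h\|\Gamma^\top x\|_2$.

**Step 2: Branchings.** Take a singular value decomposition $D_hr_l=\lambda_lv_l$, with $(r_l)$ and $(v_l)$ orthonormal. By the triangle and Cauchy–Schwarz inequalities,
$$\sum_o\|A_oF_h\|\,\|A_oD_h\|_*\le\sum_l\lambda_l\sum_o\|A_oF_h\|\,\|A_ov_l\|\le\|F_h\|\,\|D_h\|_* .$$
Branchings therefore do not increase $\mathcal N$. At the end of the interaction,
$$\mathcal N\le\frac{\pi n}{2b}+\mathbb E\sum_{q\le Q}\|\Gamma^\top x_q\|_2.\tag{14}$$

**Step 3: Estimation error.** Fix a final transcript with $P_h>0$. Let $X_h:\mathbb R^n\to\mathcal H$ map $e_l$ to $(\eta_l-\hat\eta_l(h))F_h$. The function $F_h$ is smooth on $[-b,b]^n$ and vanishes on the boundary. For every unit vector $r$, integration by parts gives
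$$2\langle X_hr,D_hr\rangle=\int r^\top(\eta-\hat\eta(h))\;\partial_r\|F_h(\eta)\|^2\,d\eta=-P_h .$$
For the right singular vectors of $D_h$, this implies $\lambda_l\|X_hr_l\|\ge P_h/2$. By convexity,
$$\|X_h\|_{\mathrm F}^2\ge\frac{P_h^2}4\sum_{l=1}^n\lambda_l^{-2}\ge\frac{P_h^2\,n^3}{4\|D_h\|_*^2}.$$
Set $\beta_h=\|D_h\|_*/\sqrt{P_h}$, so that $\mathcal N=\sum_hP_h\beta_h$. Jensen's inequality yields
$$\mathbb E\|\hat\eta-\eta\|_2^2=\sum_h\|X_h\|_{\mathrm F}^2\ge\frac{n^3}4\sum_hP_h\beta_h^{-2}\ge\frac{n^3}{4\mathcal N^2}.$$
Substituting (14) completes the proof. □

## D Proof of the regret lower bound

We prove Theorem 2. Fix a learner. Let $R^*$ be its maximum expected regret under (7) over the box $|\theta_j|\le a_j/2$. Every parameter in this box has $\|\theta\|_1\le1/2$.

**Step 1: One block.** Let $J$ be a set of $n$ coordinates. Draw $\theta_J=\eta\sim\nu_b^{\otimes n}$ and fix the other coordinates, keeping $\theta$ in the box. Suppose $b\le\sqrt n/(8Q)$.

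Apply Lemma 4 with $\Gamma$ the coordinate embedding. Since $2\sum_q\|\Gamma^\top x_q\|_2\le2Q\sqrt n\le n/(4b)$, the posterior mean $\bar\eta$ given the final transcript satisfies
$$\mathbb E\|\eta-\bar\eta\|_2^2\ge nb^2/(\pi+\tfrac14)^2 .$$
Direct integration gives
$$\mathbb E\eta_l^2=\Big(\frac13-\frac2{\pi^2}\Big)b^2,\qquad\mathbb E|\eta_l|=\Big(\frac12-\frac2{\pi^2}\Big)b .$$
Therefore $\mathbb E\|\bar\eta\|_2^2=\mathbb E\|\eta\|_2^2-\mathbb E\|\eta-\bar\eta\|_2^2\le nb^2/20$. Each action is a function of the transcript, so
$$\mathbb E[x_{q,J}^\top\eta]=\mathbb E[x_{q,J}^\top\bar\eta]\le\mathbb E\|\bar\eta\|_1\le nb/\sqrt{20}.$$
By (1),
$$\mathbb E\sum_{j\in J}R_j\ge\Big(\frac12-\frac2{\pi^2}-\frac1{\sqrt{20}}\Big)Qnb\ge\frac{Qnb}{15}.\tag{15}$$

**Step 2: Dyadic blocks.** Let $J_0=\{1\}$ and $J_i=\{2^{i-1}+1,\dots,2^i\}$ for $2\le2^i\le d$. Write $n_i=|J_i|\ge2^{i-1}$. Draw the blocks independently as in Step 1, with
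$$b_i=\min\{a_{2^i}/2,\ \sqrt{n_i}/(8Q)\}.$$
Set to zero all blocks with $b_i=0$ and all remaining coordinates. Applying (15) to each block, conditionally on the others, gives
$$R^*\ge\frac1{480}\sum_i2^i\min\{Qa_{2^i},2^{(i+1)/2}\}\ge\frac{\Psi_Q(a)}{480}.\tag{16}$$
The last inequality groups the terms of $\Psi_Q$ according to $2^i\le j<2^{i+1}$.

**Step 3: Perturbing one pair.** For $i\le d/2$, set $\theta^0_{2i-1}=\theta^0_{2i}=a_{2i}/10$. Set any unpaired coordinate to zero. Fix $i$ with $b:=a_{2i}/10>0$, and define
$$\theta(\zeta):=\theta^0+\zeta b\,(e_{2i-1}-e_{2i}),\qquad\zeta\in\mathbb C,\ |\zeta|\le4 .$$
Then $|\theta_j(\zeta)|\le a_j/2$ for all $j$. Put
$$v(x):=b(2-x_{2i-1}-x_{2i}),\qquad V_i:=\sum_qv(x_q).$$
Under $\theta^0$, the variable $V_i$ is the regret contributed by this pair. Hence
$$\sum_i\mathbb E_{\theta^0}V_i\le R^*.\tag{17}$$

The vectors $\psi_h(\theta(\zeta))$ of Appendix C extend holomorphically in $\zeta$, through the expressions $e^{-i\phi H}$. The function $\phi$ is real on $[-1/2,1/2]$ and $|\phi'|\le1$, so
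$$|\operatorname{Im}\phi(x^\top\theta(\zeta))|\le4b\,|x_{2i-1}-x_{2i}|\le4v(x).$$
The continued query at $x$ therefore has operator norm at most $e^{4v(x)}$. Branchings preserve total squared norm. Induction over the transcript tree gives
$$\sum_he^{-8V_i(h)}\,\|\psi_h(\theta(\zeta))\|^2\le1 .\tag{18}$$

For $0<\lambda\le Qb$, define
$$F(\zeta):=\sum_{h:\,V_i(h)\le\lambda}\|\psi_h(\theta(\zeta))\|^2 .$$
By (18), $F\le e^{8\lambda}$ on the disc $|\zeta|\le4$. For real $\zeta$, $F(\zeta)$ is the probability that $V_i\le\lambda$.

If $\zeta\in[2,3]$, then $\theta_{2i}(\zeta)\le-b$. On the event $V_i\le\lambda$, the regret is then at least
$$b\sum_q(1+x_{q,2i})\ge2Qb-V_i\ge Qb .$$
With $R_1:=\max\{1,R^*\}$, Markov's inequality gives $F\le R_1/(Qb)$ on $[2,3]$.

**Step 4: Propagating smallness.** We use the two-constants theorem [Ransford, 1995, Section 4.3]. Suppose a subharmonic function on a bounded domain is at most $A_1$, and its upper limits on a Borel subset $E$ of the boundary are at most $A_0\le A_1$. Then its value at a point is at most $\omega A_0+(1-\omega)A_1$, where $\omega$ is the harmonic measure of $E$ from that point.

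Take the domain $\{|\zeta|<4\}\setminus[2,3]$, the set $E=[2,3]$ and the point $0$. Here $\omega\in(0,1)$ is an absolute constant. Since $F$ is a finite sum of squared moduli of holomorphic functions, $\log F$ is subharmonic or identically $-\infty$.

Let $L=\log(Qb/R_1)$ and suppose $L\ge2/\omega$. Choose $\lambda=\omega L/16$, which is at most $Qb$ because $R_1\ge1$. Then
$$\log F(0)\le-\omega L+8\lambda=-\omega L/2\le-1 .$$
Thus $\mathbb E_{\theta^0}V_i\ge\lambda/2=\omega L/32$.

Put $A:=10e^{2/\omega}R_1$ and $\log_+y:=\max\{0,\log y\}$. If $L<2/\omega$, then $Qa_{2i}<A$. So every pair satisfies $\log_+(Qa_{2i}/A)\le(32/\omega)\,\mathbb E_{\theta^0}V_i$. Using $a_1=a_2$, $a_{2i+1}\le a_{2i}$ and (17), we obtain
$$\sum_{j=1}^d\log_+\frac{Qa_j}A\le3\sum_{i\le d/2}\log_+\frac{Qa_{2i}}A\le\frac{96}\omega R^*.\tag{19}$$

**Step 5: Combining the bounds.** Let $L_0:=\log(1+A)\ge1$. For all $y\ge0$,
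$$\log(1+y)\le\log_+(y/A)+\min\{y,L_0\}.$$
In view of (19), it remains to bound $\sum_j\min\{Qa_j,L_0\}$.

If $R^*\le1$, then $L_0$ is an absolute constant. The sum is at most $L_0\Psi_Q(a)\le CR^*$, by (16).

If $R^*>1$, split the sum at $j=L_0^2$. It is at most $L_0^3+\Psi_Q(a)$, and $L_0^3=\log^3(1+10e^{2/\omega}R^*)\le CR^*$.

In both cases $\sum_j\log(1+Qa_j)\le CR^*$. Together with (16), this gives $\Phi_Q(a)\le CR^*$. □

## E Proof of the regret–estimation bound

We prove Theorem 3. We use parameters supported on the first $s$ coordinates and identify each action with its projection onto $\mathbb R^s$.

Choose an action $x_0$ of largest Euclidean norm $r\le\sqrt s$. Write $x_0=re$ for a unit vector $e$, chosen arbitrarily if $r=0$. Let the $n=s-1$ columns of $\Gamma$ be an orthonormal basis of $e^\perp$. Set
$$\theta^\star=\frac e{4\sqrt s}+\Gamma\eta,\qquad\eta\sim\nu_b^{\otimes n},\qquad b^2=\min\Big\{\frac1{16s^2},\ \frac s{Q(\bar R+s^{3/2})}\Big\}.$$
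Then $\|\theta^\star\|_1\le1/4+sb\le1/2$.

For an action $x$, let $y=\|\Gamma^\top x\|_2$. Maximality of $r$ gives
$$y^2\le r^2-(e^\top x)^2\le2\sqrt s\,(r-e^\top x).$$
The gap of $x$ is therefore at least
$$(x_0-x)^\top\theta^\star\ge\frac{y^2}{8s}-\sqrt s\,by\ge\frac{y^2}{16s}-4s^2b^2 .$$
Summing over queries and applying Cauchy–Schwarz gives
$$\mathbb E\sum_q\|\Gamma^\top x_q\|_2\le4\sqrt{sQ\bar R}+8Qs^{3/2}b\le\frac{12s}b\le\frac{24n}b .$$
Lemma 4, applied to $\hat\eta=\Gamma^\top\hat\theta$, now yields
$$\mathbb E\|\hat\theta-\theta^\star\|_2^2\ge\mathbb E\|\hat\eta-\eta\|_2^2\ge\frac{nb^2}{(\pi+48)^2}.$$
Some parameter in the support of the prior has at least this error. Since $n\ge s/2$, the theorem follows. □
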